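# Min-Max Optimization with Partial Gradients: The Price of a Black Box Is Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to solve a Lipschitz convex-concave min-max problem when function values are available but some partial derivatives are hidden. Standard zeroth-order methods multiply the first-order complexity by the number of hidden coordinates. We show that this product can be replaced by a sum. In the one-sided black-box model of Liu et al. (2020), the query complexity is
$$\widetilde\Theta\big(d_x\min\{d_x,\epsilon^{-2}\}+\min\{d_y,\epsilon^{-2}\}\big)$$
for all dimensions and all sufficiently small accuracies $\epsilon$. When $m$ arbitrary coordinates are hidden and the dimension is unrestricted, it is
$$\widetilde\Theta\big(\epsilon^{-2}+\min\{m\epsilon^{-2},\,m^{3/2}\epsilon^{-1}\}\big).$$
Thus, once $\epsilon\le m^{-3/2}$, the missing derivatives cost only logarithmic factors. The lower bounds hold for all randomized algorithms with exact values. We also give an application to nonconvex-concave problems such as data poisoning.

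## 1 Introduction

In many min-max problems, only part of the objective can be differentiated. Liu et al. (2020) formalized this situation in their study of evasion and poisoning attacks. They distinguished a *one-sided* black box, where the maximizing player has gradients, from a *two-sided* black box, where neither player does. Their method, ZO-Min-Max, has a rate of the same order in both cases. This leaves a basic question: what do the available derivatives buy?

The usual account of zeroth-order (ZO) optimization is multiplicative. One simulates a first-order (FO) method and pays a factor $m$ for $m$ hidden derivatives, either in queries per iteration or in variance. Even a small black-box component then slows down the whole optimization. We show that for Lipschitz convex-concave objectives this slowdown can be avoided.

**Contribution.**

**(*i*)** We reduce a min-max problem to two single-player problems whose costs add. The reduction uses the function value to decide which player needs a gradient (Theorem 1).

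**(*ii*)** We give a single-player method that handles $m$ hidden coordinates with $\widetilde O(\epsilon^{-2}+m^{3/2}\epsilon^{-1})$ queries in any dimension (Lemma 3).

**(*iii*)** We prove lower bounds, including the term $m^{3/2}/\epsilon$. They match the upper bounds in both models of Liu et al. and in the dimension-free setting (Theorem 2 and Corollary 1).

**(*iv*)** We derive an additive bound for nonconvex-concave problems that needs neither smoothness nor strong concavity (Corollary 2).

The table compares these results with the best upper bounds we can assemble from earlier work. Logarithms are omitted.

| Setting | Earlier upper bound | This paper (tight) |
|---|---|---|
| One-sided black box | $d_x\min\{d_x+d_y,\epsilon^{-2}\}$ | $d_x\min\{d_x,\epsilon^{-2}\}+\min\{d_y,\epsilon^{-2}\}$ |
| The same, at high accuracy | $d_x^2+d_xd_y$ | $d_x^2+d_y$ |
| $m$ hidden coordinates, unrestricted dimension, $\epsilon\le m^{-1/2}$ | $m\epsilon^{-2}$ | $\epsilon^{-2}+m^{3/2}\epsilon^{-1}$ |

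## 2 Related Work

**FO min-max optimization.** Subgradient and cutting-plane methods solve Lipschitz convex-concave problems with $\widetilde O(\min\{d_x+d_y,\epsilon^{-2}\})$ full gradients (Nemirovski & Yudin, 1983; Nemirovski et al., 2010). Finite differences turn these counts into the middle column of the table.

Our switching rule is related to Polyak's (1967) scheme for functional constraints and to level methods (Lemaréchal et al., 1995). Our outer loop is the recursive regularization of Allen-Zhu (2018), which Chen & Luo (2024) adapted to min-max problems.

**Gradient-free and mixed-oracle min-max optimization.** Liu et al. (2020) and Wang et al. (2020) treat smooth nonconvex-strongly-concave objectives. Dvinskikh et al. (2022) treat nonsmooth convex-concave ones. Sadiev et al. (2020) and Gladin et al. (2021) study smooth problems with gradients in one block and values in the other. The nested schemes of Gladin et al. multiply an outer and an inner complexity.

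Fomin & Gasnikov (2026) study problems with one low-dimensional block and one smooth, strongly convex block. Dorn et al. (2026) prove mixed-oracle lower bounds for smooth problems and ask for a joint characterization of the value and partial-gradient budgets. We know of no earlier additive bound for general Lipschitz convex-concave objectives.

**Exact-value complexity.** With all $d$ coordinates hidden, convex minimization takes $\widetilde\Theta(d\min\{d,\epsilon^{-2}\})$ values. The high-accuracy upper bound is due to Protasov (1996); see also Lee et al. (2018). Kerger (2026) proved the high-accuracy lower bound for deterministic algorithms, and Zhang et al. (2026) proved the full randomized lower bound.

Our hard instance is a centered and rescaled version of Kerger's. We analyze it through the posterior mean, as Zhang et al. do, but bound that mean by a counting argument.

## 3 Problem Setup

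We consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\qquad \mathcal X\subset\mathbb R^{d_x},\quad \mathcal Y\subset\mathbb R^{d_y}.\tag{1}$$
A known set of $m_x$ coordinates of $x$ and $m_y$ coordinates of $y$ is *hidden*. The other coordinates are *visible*.

A query at $(x,y)\in\mathcal X\times\mathcal Y$ returns the exact value $f(x,y)$. It also returns the visible coordinates of some subgradient of $f(\cdot,y)$ at $x$ and of some supergradient of $f(x,\cdot)$ at $y$. We count queries only, and computation is free. The goal is to output, with probability at least $2/3$, a feasible pair satisfying
$$\operatorname{gap}(\hat x,\hat y):=\max_{y\in\mathcal Y}f(\hat x,y)-\min_{x\in\mathcal X}f(x,\hat y)\le\epsilon .$$

We distinguish three scenarios.

- ***(a)** One-sided black box:* $m_x=d_x$ and $m_y=0$.
- ***(b)** Two-sided black box:* $m_x=d_x$ and $m_y=d_y$.
- ***(c)** Gray box:* $m_x$ and $m_y$ are arbitrary.

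**Motivation of setups (a)–(c).** Setups (a) and (b) are the oracle models of Liu et al. for a deterministic objective. Setup (c) also covers a player who controls both a differentiable module and a black-box module. When $f$ does not depend on $y$, it is convex minimization with a mixed oracle.

Norms are Euclidean. A *convex body* is a compact convex set with nonempty interior. In our bounds, tildes hide only powers of $\log(1/\epsilon)$.

## 4 Level Race: A Framework for Gray-Box Min-Max Optimization

**Learners.** Each player is run by a learner for the following game. Let $D\subset\mathbb R^d$ be a convex body in the unit ball, with $m$ hidden coordinates.

In round $t$, the learner proposes $x_t\in D$. An adversary, who knows the past but not the learner's future coin flips, fixes a vector $g_t$ with $\|g_t\|\le1$. The learner pays one unit to see the visible coordinates of $g_t$. It pays one more unit for each *probe* $\langle a,g_t\rangle$, with $a$ of its choice. Eventually it stops and returns probability weights $\lambda_t$ on its rounds.

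For $x^*\in D$, call $\gamma_t=\langle g_t,x_t-x^*\rangle$ the *margin*. Let $\alpha,\delta\in(0,1)$. An *$(\alpha,\delta)$-learner with budget $B$* never pays more than $B$, and satisfies
$$\Pr\Big[\sum_t\lambda_t\gamma_t>\alpha\Big]\le\delta\tag{2}$$
for every fixed $x^*$ and every adversary that keeps all margins at least $-\alpha\delta/100$.

**Probes from function values.** As in Lee et al. (2018), we take finite differences at a randomly perturbed point.

**Lemma 1.** *Let $\phi$ be convex and $\frac12$-Lipschitz on a convex body $D$. Let $x\in D$ and $\iota,\chi\in(0,\frac12]$. There is a procedure that uses one query for the visible coordinates and at most one query per probe. Its interaction with any learner is within total variation $\chi$ of the following ideal interaction. A random vector*
$$g=\nabla\phi(\tilde x)+e,\qquad \|\tilde x-x\|\le\iota,\quad\|e\|\le\iota,$$
*is drawn independently of the learner's coins, and all questions about $g$ are answered exactly.*

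**Proof:** See Appendix B.1. □

**Algorithmic framework.** A *race at level $\ell$* on an objective $F$ runs one learner for each player. Let $(x,y)$ be their current proposals, and query $F(x,y)$.

- If $F(x,y)\ge\ell$, the $x$-learner plays a round, served by Lemma 1 with $\phi=F(\cdot,y)$.
- Otherwise the $y$-learner plays a round, served with $\phi=-F(x,\cdot)$.

The race ends as soon as one learner stops. It uses at most $2(B_x+B_y)$ queries, where $B_x,B_y$ are the two budgets.

To see why this works, suppose $\ell$ is the saddle value and $(x^*,y^*)$ is a saddle point. In an $x$-round we have $F(x,y)\ge\ell\ge F(x^*,y)$. So the gradient gives a valid cut for $x^*$, however poor $y$ is. Neither player has to wait for a best response from the other.

*Level Race* finds the saddle value by bisection and uses one more race to approach the saddle point. It repeats this on a sequence of regularized problems. The pseudocode is in Appendix A.

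**Why can most hidden derivatives be skipped?** Write $x=(u,z)$, with $z$ hidden. Our *slice learner* keeps a distribution over $z$ and, for each $z$, a candidate point $\xi(z)=(u(z),z)$. With a few probes it tests how strongly $\langle g_t,\xi(z)\rangle$ correlates with $z$.

If the correlation is weak, the visible part of $g_t$ predicts the hidden part, and a few more probes give a good unbiased estimate. If it is strong, the learner buys all of $g_t$ and makes a cut. Such a cut moves many candidates a long way, so only about $\sqrt m/\epsilon$ cuts can occur. Each costs $m$ probes, which gives the term $m^{3/2}/\epsilon$.

## 5 Query Complexity Analysis

We use the following assumptions. Other radii and Lipschitz constants follow by scaling.

**A1:** $\mathcal X$ and $\mathcal Y$ are convex bodies contained in the unit balls.

**A2:** $f$ is convex in $x$, concave in $y$, and $1$-Lipschitz in each variable.

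**Cost of one player.** The first two learners are classical.

**Lemma 2.** *There are deterministic learners with budgets $(m+1)\lceil4/\alpha^2\rceil$ and $(m+1)\lceil3d\ln(2/\alpha)\rceil$ that always achieve $\sum_t\lambda_t\gamma_t\le\alpha$.*

**Proof:** See Appendix B.2. □

**Lemma 3** (Slice learner). *There is an $(\alpha,\delta)$-learner with budget*
$$O\Big(\delta^{-2}\,\ln^6\!\frac{2}{\alpha\delta}\;\big(\alpha^{-2}+m^{3/2}\alpha^{-1}\big)\Big).$$

**Proof:** See Appendix B.3. □

**Upper bound for Level Race.** The next lemma combines any two learners.

**Lemma 4** (Localization). *Let $D_x,D_y$ be convex bodies in the unit balls. Let $F$ be $\frac12$-Lipschitz in each variable, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, where $0<\mu\le1$. Let $w^*$ be its saddle point. For $\delta\in(0,1)$, set*
$$\alpha=\mu/16,\qquad\alpha'=\alpha\delta/400,\qquad S=\lceil\log_2(2/\alpha')\rceil .$$
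*Algorithm 2 runs $S+1$ races and returns $\hat w\in D_x\times D_y$. With probability at least $1-(S+3)\delta$, we have $\|\hat w-w^*\|\le\frac12$.*

**Proof:** See Appendix B.4. □

Define
$$U(m,d)=\min\big\{(m+1)d,\ \ (m+1)\epsilon^{-2},\ \ \epsilon^{-2}+m^{3/2}\epsilon^{-1}\big\}.$$

**Theorem 1.** *Under **A1**–**A2**, for every $\epsilon\in(0,\frac13]$, Level Race reaches gap at most $\epsilon$ with probability at least $2/3$ using*
$$\widetilde O\big(U(m_x,d_x)+U(m_y,d_y)\big)$$
*queries. If only the learners of Lemma 2 are used, the failure probability can be made arbitrarily small with no extra queries.*

**Proof:** See Appendix B.5. □

**Remark 1.** The race also separates the gradient counts. With cutting-plane learners, it uses $\widetilde O(d_x)$ gradients in $x$, $\widetilde O(d_y)$ gradients in $y$ and $\widetilde O(d_x+d_y)$ further values, all in the same run.

**Lower bound for all algorithms.** The main step limits what exact maxima reveal about a sum of Gaussian vectors.

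**Lemma 5.** *Let $k\ge2$, let $\omega_1,\dots,\omega_k$ be independent $N(0,I_n)$ vectors, and let $s=\sum_i\omega_i$. A deterministic algorithm adaptively chooses $T$ pairs $(c,z)\in\mathbb R^k\times\mathbb R^n$. For each pair it learns $\max_i(c_i+\langle\omega_i,z\rangle)$ and the least maximizing index. Then any output $\hat z$ with $\|\hat z\|\le1$ satisfies*
$$\mathbb E\langle s,\hat z\rangle^2\le k+8T\ln k .$$

**Proof:** See Appendix C.1. □

Define
$$L(m,d)=\min\{d,\epsilon^{-2}\}+m\min\{d,\ \epsilon^{-2},\ \sqrt m/\epsilon\}.$$

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\mathcal X,\mathcal Y$ be unit balls and let $\epsilon\le\epsilon_0$. Suppose a randomized algorithm reaches gap at most $\epsilon$ with probability at least $2/3$ for every $f$ satisfying **A2**. Then its worst-case number of queries is at least*
$$c\,\frac{L(m_x,d_x)+L(m_y,d_y)}{\ln(1/\epsilon)} .$$

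**Proof:** See Appendix C.2. □

**Corollary 1.** *For $\epsilon\le\epsilon_0$, the query complexity of (1) is $\widetilde\Theta(L(m_x,d_x)+L(m_y,d_y))$ whenever each player's pair $(m,d)$ satisfies at least one of*
$$m\in\{0,d\},\qquad d\ge\epsilon^{-2},\qquad d\le\sqrt m/\epsilon,\qquad \epsilon\, m^{3/2}\ge1 .$$
*In particular, both formulas in the abstract hold.*

**Proof:** It suffices to check that $U\le2L$.

- If $m=0$ or $d\ge\epsilon^{-2}$, then $U\le L$ directly from the definitions.
- If $m=d$ or $d\le\sqrt m/\epsilon$, then $\min\{d,\epsilon^{-2}\}\le\sqrt m/\epsilon$. Hence $L=(m+1)\min\{d,\epsilon^{-2}\}\ge U$.
- In the remaining case, $\sqrt m/\epsilon<d<\epsilon^{-2}\le m^{3/2}/\epsilon$. Hence $U\le2m^{3/2}/\epsilon\le2L$. □

**Remark 2.** A min-max problem can be polynomially easier than a minimization problem with the same oracle. Hide $x$, reveal $y$, and take $\epsilon\le1/(d_x+d_y)$. The min-max problem takes $\widetilde\Theta(d_x^2+d_y)$ queries. Minimizing a jointly convex function of $(x,y)$ takes $\widetilde\Theta(d_x^2+d_xd_y)$, by Corollary 1 with a single player.

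**Remark 3.** In setup (b), Corollary 1 recovers a rate that follows from earlier work. The improvements concern (a) and (c). One range of (c) remains open: $m\ge1$, $\epsilon<m^{-3/2}$ and $\sqrt m/\epsilon<d<\epsilon^{-2}$. There our lower bound is $d+m^{3/2}/\epsilon$ and our upper bound is $\min\{md,\epsilon^{-2}\}$, up to logarithms.

## 6 Application to Nonconvex-Concave Problems

Liu et al. formulate data poisoning as a min-max problem over a perturbation $x$ and model parameters $y$. The objective is concave in $y$ and smooth but nonconvex in $x$. Theorem 1 reaches such problems through the proximal-point reduction (Rafique et al., 2018).

Assume **A1**. Let $f$ be $1$-Lipschitz in each variable and concave in $y$, and let $f(\cdot,y)+\frac\rho2\|\cdot\|^2$ be convex, with $\rho\ge1$. Put
$$\Phi(x)=\max_{y\in\mathcal Y}f(x,y),\qquad \operatorname{prox}(x)=\arg\min_{x'\in\mathcal X}\big\{\Phi(x')+\rho\|x'-x\|^2\big\}.$$
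The usual stationarity measure is $2\rho\|x-\operatorname{prox}(x)\|$, the gradient norm of the Moreau envelope.

**Corollary 2.** *Let $\epsilon\le\frac13$ and $\Phi(x_0)-\min\Phi\le\Delta$. In setup (a), a point with $2\rho\|x-\operatorname{prox}(x)\|\le\epsilon$ can be found with probability at least $2/3$ using*
$$(d_x^2+d_y)\,(1+\rho\Delta\epsilon^{-2})\operatorname{polylog}(\rho/\epsilon)$$
*queries.*

**Proof:** See Appendix D. □

This applies to an attacker who observes training gradients but cannot differentiate with respect to the perturbation. The size of the model is added to the black-box cost, and the bound involves no condition number.

## 7 Conclusion

Function values let the two players of a convex-concave problem pay separately for their missing derivatives. Within one player, $m$ hidden derivatives add about $m^{3/2}/\epsilon$ queries to the dimension-free rate when $\epsilon\le m^{-1/2}$, and this term is necessary.

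The results concern exact values of a deterministic objective. With stochastic two-point feedback, a cost of order $m/\epsilon^2$ is unavoidable (Duchi et al., 2015). We have not analyzed running time, and the range in Remark 3 remains open.

# Appendix

## A The Level Race Algorithm

**Algorithm 1 (Level Race).** Set
$$J=\lceil\log_2(12/\epsilon)\rceil,\qquad R_j=3\cdot2^{-j},\qquad\sigma_j=\frac{2^j\epsilon}{48(J+1)} .$$
Start from any feasible $w_0=(x_0,y_0)$. Once $w_0,\dots,w_j$ are chosen, define
$$F_j(x,y)=f(x,y)+\sum_{i\le j}\frac{\sigma_i}2\big(\|x-x_i\|^2-\|y-y_i\|^2\big).$$
For $j=0,\dots,J-1$:

1. Restrict $F_j$ to the feasible pairs with $\|x-x_j\|\le R_j$ and $\|y-y_j\|\le R_j$.
2. Apply Algorithm 2 to $F(w)=F_j(w_j+R_jw)/(4R_j)$ with $\mu=3\sigma_0/4$, obtaining $\hat w$.
3. Set $w_{j+1}=w_j+R_j\hat w$.

Return $w_J$.

**Algorithm 2 (Localization).** Take $\alpha,\alpha',S$ from Lemma 4, and use Lemma 1 with $\iota=\alpha'/5$. Every race uses fresh learners.

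1. Query any feasible $w$ and set $[\ell_-,\ell_+]=[F(w)-1,F(w)+1]$.
2. Repeat $S$ times: race $(\alpha',\delta)$-learners at the midpoint $\ell$. Set $\ell_-=\ell$ if the $x$-learner stops first, and $\ell_+=\ell$ otherwise.
3. Race $(\alpha,\delta)$-learners at level $\ell_-$. Let $\lambda_t$ be the weights of the learner that stops, and let $w^{(t)}$ be the pair of proposals during its round $t$. Return $\sum_t\lambda_tw^{(t)}$.

## B Detailed Upper Bound Analysis

We use three published facts.

- **(F1)** A closed halfspace whose boundary contains the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960).
- **(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F3)** A real log-concave random variable $X$ with mean $0$ and variance $1$ satisfies $\Pr[|X|>t]\le e^{1-t}$ (Lovász & Vempala, 2007).

Fact (F3) gives $\mathbb E|X|^j\le e\,j!$. Summing the exponential series, we obtain $\mathbb Ee^{\theta X}\le e^{4\theta^2}$ for $|\theta|\le\frac12$.

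### B.1 Proof of Lemma 1

Choose an axis-parallel cube, of some side $c>0$, that lies in the interior of $D$ and within distance $\iota$ of $x$. Draw $\tilde x$ uniformly from it and query $\tilde x$. Almost surely $\phi$ is differentiable there, so the query gives the visible part of $\nabla\phi(\tilde x)$. It remains to answer probes in the hidden space $\mathbb R^m$.

Choose $s>0$ so small that $e\sim N(0,s^2I_m)$ has $\|e\|>\iota$ with probability at most $\chi/2$. Apply Gram–Schmidt to the probes as they arrive. For each new orthonormal direction $a$, record
$$\frac{\phi(\tilde x+ha)-\phi(\tilde x)}h+N(0,s^2),$$
and answer all probes by linearity. We take $h$ so small that the $h\sqrt m$-neighborhood of the cube lies in $D$.

The function $v\mapsto\phi(\tilde x+v)-\phi(\tilde x)-\langle\nabla\phi(\tilde x),v\rangle$ is convex and nonnegative. Each vector $ha$ lies in the convex hull of the vectors $\pm h\sqrt m\,\mathbf e_i$. Hence every difference quotient has error at most $E(\tilde x)/h$, where
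$$E(\tilde x)=\sum_{i=1}^m\big[\phi(\tilde x+h\sqrt m\,\mathbf e_i)+\phi(\tilde x-h\sqrt m\,\mathbf e_i)-2\phi(\tilde x)\big].$$
Integrate the $i$-th term over the cube along coordinate $i$. Only two boundary terms remain, each at most $h^2m/2$ in absolute value. Therefore $\mathbb E\,E(\tilde x)\le m^2h^2/c$.

Shifting the mean of $N(0,s^2)$ by $b$ changes its law by at most $|b|/s$ in total variation. So replacing the at most $m$ quotients by exact derivatives changes the interaction by at most $m^3h/(cs)$. This is at most $\chi/2$ for small $h$.

The coordinates of $e$ in adaptively chosen orthonormal directions are independent $N(0,s^2)$ variables. After the replacement, the answers therefore have the law of exact probes of $\nabla\phi(\tilde x)+e$. Finally, replacing $e$ by $0$ when $\|e\|>\iota$ costs at most another $\chi/2$. □

### B.2 Proof of Lemma 2

Both learners buy all of $g_t$, at cost $m+1$ per round.

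The first runs projected online gradient descent for $T=\lceil4/\alpha^2\rceil$ rounds with step $2/\sqrt T$. Its regret is at most $2\sqrt T$ (Zinkevich, 2003), so uniform weights work.

The second starts from $K=D$, proposes the centroid $x_t$ of $K$, and intersects $K$ with $\{x:\langle g_t,x-x_t\rangle\le0\}$. If $g_t=0$, it stops and puts all the weight on round $t$. Otherwise it runs $T=\lceil3d\ln(2/\alpha)\rceil$ rounds, after which $\operatorname{vol}K<(\alpha/2)^d\operatorname{vol}D$ by (F1).

No $x\in D$ can have $\langle g_t,x_t-x\rangle>\alpha$ for all $t$, since then $x+\frac\alpha2(D-x)\subset K$. By the minimax theorem, some weights satisfy $\max_{x\in D}\sum_t\lambda_t\langle g_t,x_t-x\rangle\le\alpha$, and the learner returns them. This is an accuracy certificate in the sense of Nemirovski et al. (2010). □

### B.3 Proof of Lemma 3

**Parameters.** Let $\eta=\alpha\delta/100$ and $\Lambda=10\ln(1/\eta)\ge46$. If $m=0$ or $\Lambda^5\sqrt m\,\eta>1$, the first learner of Lemma 2 already has the claimed budget. So assume $m\ge1$ and $\Lambda^5\sqrt m\,\eta\le1$, and set the following.

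| Parameter | Value | Role |
|---|---|---|
| $\beta$ | $m\Lambda$ | inverse temperature |
| $q$ | $\lceil m^{3/2}\eta\rceil$ | probes used for the estimate in a cheap round |
| $\tau$ | $\sqrt{q/(m\beta)}$ | test threshold |
| $\kappa$ | $\tau^2/(400\Lambda^4)$ | progress in an expensive round |
| $T$ | $\lceil\eta^{-2}\rceil$ | limit on cheap rounds |
| $N$ | $\lceil56/(\delta\kappa)\rceil$ | limit on expensive rounds |

These choices give $q\le m$ and
$$\tau\ge\Lambda^2\eta,\qquad 2\beta\eta\,\frac mq\,\tau=2\eta\sqrt{\frac{\beta m}q}\le2\sqrt{\Lambda\sqrt m\,\eta}\le\frac12 .\tag{3}$$

**The learner.** It combines dual averaging (Nesterov, 2009) in the visible coordinates $u$ with exponential weights (as in Hazan et al., 2007) in the hidden coordinates $z$.

Its state is a function $V$ that equals $\frac12\|x\|^2$ plus an affine function on a convex body $K\subset D$, and equals $+\infty$ outside $K$. Initially $K=D$ and the affine part is zero. Define
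$$\bar V(z)=\min_uV(u,z),\qquad p(z)\propto e^{-\beta\bar V(z)},$$
and let $\xi(z)=(u(z),z)$ attain the minimum. The density $p$ is log-concave and has a positive definite covariance $\Sigma$. Put $\zeta=\Sigma^{-1/2}(z-\mathbb E_pz)$.

The learner proposes $x_t=\mathbb E_p\,\xi(z)\in K$. For the adversary's vector $g=(g^u,g^z)$, define
$$\psi(z)=\langle g,\xi(z)-x_t\rangle,\qquad r=\mathbb E_p[\psi\,\zeta]=Mg^u+\Sigma^{1/2}g^z,$$
where $M=\mathbb E_p[\zeta\,u(z)^\top]$ is known to the learner. Any linear functional of $r$ therefore costs one probe. Note that $\mathbb E_p\psi=0$ and $|\psi|\le2$.

The learner first runs a *test*. It averages $\langle a,r\rangle^2$ over $\lceil11\Lambda\rceil$ independent standard Gaussian vectors $a$.

- **Cheap round** (the average is at most $\tau^2/2$). Choose a uniformly random set of $q$ coordinates and probe these entries of $r$. Let $\hat r$ equal $\frac mq r$ on them and $0$ elsewhere. Set
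$$\hat g=\big(g^u,\ \Sigma^{-1/2}(\hat r-Mg^u)\big)=g+\big(0,\ \Sigma^{-1/2}(\hat r-r)\big),$$
and add $\eta\langle\hat g,x-x_t\rangle$ to $V$.
- **Expensive round** (otherwise). Buy all of $g$, and intersect $K$ with $\{x:\langle g,x-x_t\rangle\le2\eta\}$.

The set $K$ stays a convex body, because each cut has positive slack at $x_t$. After $T$ cheap rounds, the learner stops with uniform weights on those rounds. If it reaches $N$ expensive rounds first, it stops with arbitrary weights.

Its total cost is $O\big(T(\Lambda+q)+N(\Lambda+m)\big)$. We have $Tq=O(\eta^{-2}+m^{3/2}/\eta)$ and $N=O(\Lambda^5\sqrt m/(\delta\eta))$, so the cost is within the claimed budget.

**One round.** Let $Z$ be the projection of $D$ onto the hidden coordinates, and define the soft minimum
$$W(V)=-\frac1\beta\ln\Big(\frac1{\operatorname{vol}Z}\int e^{-\beta\bar V(z)}\,dz\Big).$$

**Lemma 6.** *Let $V^+$ be the state after a round.*

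*(a) $\mathbb E_pe^{\theta\psi}\le e^{\theta^2/(2\beta)}$ for all real $\theta$.*

*(b) In a cheap round with $\|r\|\le\tau$, we have $\mathbb E\,W(V^+)\ge W(V)-10\eta^2$, where the expectation is over $\hat r$.*

*(c) In an expensive round with $\|r\|\ge\tau/2$, we have $W(V^+)\ge W(V)+\kappa$.*

**Proof:** Strong convexity on each slice gives
$$V(u,z)\ge\bar V(z)+\tfrac12\|u-u(z)\|^2 .\tag{4}$$
Hence, for real $s$ and any $g'$ whose visible part has norm at most $1$,
$$-\frac{s^2}2\le\min_u\big[V(u,z)+s\langle g',(u,z)-x_t\rangle\big]-\bar V(z)-s\langle g',\xi(z)-x_t\rangle\le0.\tag{5}$$

*(a)* We derive concentration from (F2), in the spirit of Maurey (1991). Let
$$A(s)=W\big(V+s\langle g,\cdot-x_t\rangle\big)-W(V),\qquad B(s)=-\tfrac1\beta\ln\mathbb E_pe^{-\beta s\psi}.$$
By (5), $B(s)-s^2/2\le A(s)\le B(s)$. Since $\psi$ is bounded and has mean zero, $B(s)=O(s^2)$. Thus $A(0)=A'(0)=0$.

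The function $V(x)+s\langle g,x-x_t\rangle+s^2/2$ is jointly convex in $(x,s)$, because $\|g\|\le1$. Minimizing over $u$ preserves convexity, and (F2) then shows that $A(s)+s^2/2$ is convex. Therefore $B(s)\ge A(s)\ge-s^2/2$. Setting $\theta=-\beta s$ proves (a).

*(b)* We have $\langle\hat g,\xi(z)-x_t\rangle=\psi+\langle\hat r-r,\zeta\rangle$. By (5) and Cauchy–Schwarz,
$$W(V^+)-W(V)\ge-\frac{\eta^2}2-\frac1{2\beta}\ln\mathbb E_pe^{-2\beta\eta\psi}-\frac1{2\beta}\ln\mathbb E_pe^{-2\beta\eta\langle\hat r-r,\zeta\rangle}.$$
The second term is at least $-\eta^2$ by (a). We always have $\|\hat r-r\|\le\frac mq\tau$. So by (3) and (F3), the third term is at least $-8\beta\eta^2\|\hat r-r\|^2$. Finally, $\mathbb E\|\hat r-r\|^2\le\frac mq\tau^2=1/\beta$.

*(c)* Let $X=\langle r,\zeta\rangle/\|r\|$. By (F3),
$$\frac\tau2\le\|r\|=\mathbb E_p[\psi X]\le\Lambda\,\mathbb E_p|\psi|+2\,\mathbb E_p(|X|-\Lambda)_+\le2\Lambda\,\mathbb E_p\psi_++2e^{1-\Lambda}.$$
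Since $2e^{1-\Lambda}\le\eta\le\tau/10$, we get $\mathbb E_p\psi_+\ge\tau/(5\Lambda)$.

Let $Y=\min\{(\psi-2\eta)_+,\beta^{-1/2}\}$. Pointwise,
$$\psi_+\le2\eta+\Lambda Y+2\cdot\mathbf 1\{\psi>\Lambda\beta^{-1/2}\}.$$
By (a), the last event has probability at most $e^{-\Lambda^2/2}\le\eta/2$. Using $\eta\le\tau/\Lambda^2$ and $\Lambda\ge30$, we obtain
$$\mathbb E_pY\ge\frac1\Lambda\Big(\frac\tau{5\Lambda}-3\eta\Big)\ge\frac\tau{10\Lambda^2}.$$

Every point of the slice at $z$ that survives the cut is at distance at least $Y$ from $\xi(z)$. So (4) gives $\bar V^+\ge\bar V+Y^2/2$. Since $\beta Y^2\le1$,
$$W(V^+)-W(V)\ge-\frac1\beta\ln\mathbb E_pe^{-\beta Y^2/2}\ge-\frac1\beta\ln\Big(1-\frac\beta4\mathbb E_pY^2\Big)\ge\frac{(\mathbb E_pY)^2}4\ge\kappa.\qquad\square$$

**The potential.** Fix $x^*$, and suppose that all margins satisfy $\gamma_t\ge-\eta$. For $z\in Z$, let $\xi_0(z)$ be the least-norm point of $D$ with hidden part $z$. Let $\nu$ be the law of $x^*+\frac\eta2(\xi_0(z)-x^*)$, with $z$ uniform on $Z$.

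These points lie in $D$ within distance $\eta$ of $x^*$, so no cut removes them. Their hidden part is uniform on a set of volume $(\eta/2)^m\operatorname{vol}Z$. Restrict the integral in $W$ to this set and apply Jensen's inequality:
$$W(V)\le\mathbb E_\nu V+\frac m\beta\ln\frac2\eta\le\mathbb E_\nu V+1 .$$
Hence the potential
$$\mathcal P=\mathbb E_\nu V+1-W(V)$$
is always nonnegative. Initially $W(V)\ge0$, so $\mathcal P\le3/2$.

Say that a test *errs* if it leads to a cheap round with $\|r\|>\tau$ or to an expensive round with $\|r\|<\tau/2$. By the Chernoff bound for $\chi^2$ variables, each test errs with probability at most $e^{-\Lambda}=\eta^{10}$. By (3), $\kappa\ge\eta^2/400$, so $T+N\le226\,\eta^{-3}$. Thus some test errs with probability at most $\delta/4$. In the analysis, freeze the process at the first error.

Condition on the past, on $g_t$, and on a test outcome that does not err.

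- In a cheap round $\mathbb E\hat g=g$, so $\mathbb E_\nu V$ changes by at most $-\eta\gamma_t+\eta^2$ in expectation. By Lemma 6(b), the expected change of $\mathcal P$ is at most $-\eta(\gamma_t+\eta)+12\eta^2$.
- In an expensive round $\mathbb E_\nu V$ is unchanged. By Lemma 6(c), $\mathcal P$ drops by at least $\kappa$.

Let $\mathcal C$ be the set of cheap rounds and $N'$ the number of expensive rounds, both counted before freezing or stopping. Summing over rounds and using $\mathcal P\ge0$ gives
$$\mathbb E\Big[\eta\sum_{t\in\mathcal C}(\gamma_t+\eta)+\kappa N'\Big]\le\frac32+12\eta^2T\le14 .$$
Both terms inside the expectation are nonnegative. Markov's inequality therefore gives
$$\Pr[N'\ge N]\le\frac\delta4,\qquad\Pr\Big[\sum_{t\in\mathcal C}(\gamma_t+\eta)>\alpha T\Big]\le\frac{14\eta}\alpha\le\frac\delta4 .$$
Outside these two events and the event of a test error, the learner completes $T$ cheap rounds with average margin at most $\alpha$. This proves (2). □

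### B.4 Proof of Lemma 4

The number of rounds is bounded in advance. So we may choose $\chi$ in Lemma 1 such that the whole run is within total variation $\delta$ of the ideal one. We analyze the ideal run, in which every served vector has norm at most $1$.

Let $F^*=F(w^*)$. Consider an $x$-round at level $\ell$ with proposals $w=(x,y)$. Strong convexity at $\tilde x$, together with the bounds in Lemma 1, gives
$$\langle g,x-x^*\rangle\ge F(x,y)-F(x^*,y)+\tfrac\mu2\|x-x^*\|^2-5\iota .$$
We also have $F(x,y)\ge\ell$ and $F(x^*,y)\le F^*-\frac\mu2\|y-y^*\|^2$. The argument for a $y$-round is symmetric. Since $5\iota=\alpha'$, the margins satisfy
$$\gamma\ge\pm(\ell-F^*)+\tfrac\mu2\|w-w^*\|^2-\alpha',\tag{6}$$
with the plus sign in $x$-rounds and the minus sign in $y$-rounds.

To apply (2) to one learner, regard the other learner as part of its adversary. If the race ends before the learner stops, complete its game with $g_t=0$.

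*Bisection.* If $\ell>F^*+2\alpha'$, every $x$-round of the race has margin greater than $\alpha'$. By (2), the $x$-learner then stops first with probability at most $\delta$. Symmetrically, if $\ell<F^*-2\alpha'$, the $y$-learner stops first with probability at most $\delta$.

The initial interval contains $F^*$, by the saddle inequalities and Lipschitz continuity. So with probability at least $1-S\delta$, the inequalities $\ell_-\le F^*+2\alpha'$ and $\ell_+\ge F^*-2\alpha'$ hold throughout. At the end $\ell_+-\ell_-\le\alpha'$, and hence $|\ell_--F^*|\le3\alpha'$.

*Final race.* By (6), every margin of either learner is now at least $\frac\mu2\|w^{(t)}-w^*\|^2-4\alpha'$. Since $4\alpha'=\alpha\delta/100$, (2) applies to both learners. With probability at least $1-2\delta$, the weights of the learner that stops satisfy
$$\frac\mu2\sum_t\lambda_t\|w^{(t)}-w^*\|^2\le\alpha+4\alpha'\le\frac\mu8 .$$
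Jensen's inequality gives $\|\hat w-w^*\|\le\frac12$. □

### B.5 Proof of Theorem 1

Each stage returns a point of its restricted domain. So on the domain of stage $j\le J$, for every $i\le j$,
$$\|x-x_i\|\le R_i+\dots+R_j\le2R_i,$$
and likewise for $y$. On that domain, each partial gradient of $F_j-f$ has norm at most
$$\sum_{i\le j}2\sigma_iR_i\le6\sigma_0(J+1)=\epsilon/8 .\tag{7}$$
The rescaled objective is therefore $\frac12$-Lipschitz in each variable. Its strong convexity and concavity constants are at least $\sigma_jR_j/4=\mu$.

Let $w_j^*$ be the saddle point of $F_j$ on $\mathcal X\times\mathcal Y$. We claim that $\|w_j-w_j^*\|\le R_j$ as long as all stages succeed. This is clear for $j=0$. If it holds for $j$, then $w_j^*$ lies in the restricted domain, and Lemma 4 gives $\|w_{j+1}-w_j^*\|\le R_{j+1}$.

The saddle property of $w_j^*$ and the optimality conditions for $w_{j+1}^*$ give
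$$0\le F_j(x_{j+1}^*,y_j^*)-F_j(x_j^*,y_{j+1}^*)\le\sigma_{j+1}\langle w_{j+1}^*-w_{j+1},\ w_j^*-w_{j+1}^*\rangle .$$
Hence $\|w_{j+1}^*-w_{j+1}\|\le\|w_j^*-w_{j+1}\|\le R_{j+1}$, which proves the claim.

The optimality conditions for $w_J^*$, together with (7) and the diameter bound $2$, give $\operatorname{gap}(w_J^*)\le\epsilon/2$. The gap is $1$-Lipschitz in each variable, so
$$\operatorname{gap}(w_J)\le\epsilon/2+2R_J\le\epsilon .$$

Take $\delta=c/\ln^2(1/\epsilon)$ with $c$ a small absolute constant. Then $J(S+3)\delta\le1/3$. There are $O(\ln^2(1/\epsilon))$ races, and $\alpha,\alpha'\ge\epsilon/\operatorname{polylog}(1/\epsilon)$. Giving each player the cheapest learner from Lemmas 2 and 3 yields the query bound.

The learners of Lemma 2 never fail. With them, the only failure probability comes from $\chi$, which does not affect the number of queries. □

## C Detailed Lower Bound Analysis

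### C.1 Proof of Lemma 5

Let $\Omega=(\omega_1,\dots,\omega_k)\in\mathbb R^{kn}$, and let $H$ be the transcript. We may assume that the algorithm is defined on all transcripts.

For a fixed word $I=(i_1,\dots,i_T)\in[k]^T$, consider the *fictitious run* that answers query $t$ with the index $i_t$ and the value $v_t=c_{t,i_t}+\langle\omega_{i_t},z_t\rangle$. Its transcript $H^I$ consists of $T$ adaptive linear measurements, each involving a single $\omega_i$. Let $P^I$ be the orthogonal projection onto the span of these measurements. Gram–Schmidt gives two facts.

- $\|P^I\Omega\|^2$ is stochastically dominated by $\chi_T^2$.
- Given $H^I$, the vector $\Omega-P^I\Omega$ is standard Gaussian on $\ker P^I$, and the $\omega_i$ are independent.

Let $A_I$ be the event that the true sequence of indices is $I$. By induction on $t$, it is the event that the fictitious run satisfies
$$c_{t,j}+\langle\omega_j,z_t\rangle\le v_t\quad\text{for all }t\text{ and }j,$$
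with strict inequality when $j<i_t$. On $A_I$ we have $H=H^I$, and the law of $\Omega$ given $H$ is its law given $H^I$, conditioned on $A_I$.

Given $H^I$, each inequality above is a halfspace constraint on a single $\omega_j$. So, given $H$, the $\omega_j$ are independent. Each is a standard Gaussian on an affine subspace, restricted to a convex set. Such a measure has covariance at most the identity (Brascamp & Lieb, 1976). With $b_j=\mathbb E[\omega_j\mid H]$, it follows that
$$\mathbb E\langle s,\hat z\rangle^2\le k+\mathbb E\Big\|\sum_jb_j\Big\|^2 .$$
Conditional independence also gives $\mathbb E\langle b_i,b_j\rangle=\mathbb E\langle\omega_i,\omega_j\rangle=0$ for $i\ne j$. The last term therefore equals $\mathbb E\|\mathbb E[\Omega\mid H]\|^2$.

Conditioning a standard Gaussian vector $G$ on an event $A$ of probability $\pi$ moves its mean by at most $\sqrt{2\ln(1/\pi)}$. Indeed, for a unit vector $a$ and any $\theta$, Jensen's inequality gives $\exp(\theta\,\mathbb E[\langle a,G\rangle\mid A])\le e^{\theta^2/2}/\pi$. With $\pi_I=\Pr[A_I\mid H^I]$, we obtain
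$$\mathbb E\big\|\mathbb E[\Omega\mid H]\big\|^2\le\mathbb E\max_I\|P^I\Omega\|^2+2\sum_I\mathbb E\Big[\pi_I\ln\frac1{\pi_I}\Big].$$

Since $\mathbb Ee^{\chi_T^2/4}=2^{T/2}$, the first term is at most $4\ln(k^T2^{T/2})\le6T\ln k$. By concavity, the sum is at most the entropy of the true index sequence, which is at most $T\ln k$. The total is at most $8T\ln k$. □

### C.2 Proof of Theorem 2

If $f(x,y)=\phi(x)$ or $f(x,y)=-\phi(y)$, the gap equals the error in minimizing $\phi$. So it suffices to prove each of the two terms of $L(m,d)$, divided by $\ln(1/\epsilon)$, for convex minimization on the unit ball. In both constructions the oracle uses the gradient of the first active piece. By averaging, we may fix the algorithm's coins. Let $T$ be its number of queries.

**The first term.** This is the classical argument (Nemirovski & Yudin, 1983). Let $k=\min\{d,\lfloor1/(4\epsilon^2)\rfloor\}$, and let $\phi(x)=\max_{i\le k}\varsigma_ix_i$ with uniformly random signs $\varsigma_i$. The minimum is $-1/\sqrt k\le-2\epsilon$, so an $\epsilon$-solution reveals all the signs.

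Each answer is determined by the active index and its sign. Hence $(2k)^T\ge\frac23\,2^k$, which gives $T=\Omega(k/\ln(2k))$.

**The second term.** We may assume that $m$ exceeds a large absolute constant, since otherwise the first term dominates. Set
$$n=\lceil m/2\rceil,\qquad k=\big\lfloor c_1\min\{d,\epsilon^{-2},\sqrt m/\epsilon\}\big\rfloor,\qquad a=\frac1{3\sqrt{k+n}} .$$
Choose $c_1$ small, and then take $m$ large and $\epsilon_0$ small. This ensures $n\ge256$, $2\le k\le d-n$ and
$$\epsilon\le\frac a{16}\sqrt{\frac nk}.\tag{8}$$

Let $z$ consist of $n$ hidden coordinates. Let $u$ consist of $k$ other coordinates, with average $\bar u$. For independent $\omega_i\sim N(0,I_n)$, define
$$\phi(x)=\frac12\max_{i\le k}\big(u_i-\bar u+a\langle\omega_i,z\rangle\big).$$
The active index determines all derivatives outside $z$. So one query of Lemma 5 simulates one query to $\phi$.

Let $G$ be the matrix with rows $\omega_i$, and let $s=\sum_i\omega_i$. We have $\Pr[\|G\|_{\rm op}>\sqrt k+\sqrt n+t]\le e^{-t^2/2}$ (Davidson & Szarek, 2001), and $s\sim N(0,kI_n)$. Thus, with probability at least $0.9$,
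$$a\|G\|_{\rm op}\le1\qquad\text{and}\qquad\|s\|\ge\sqrt{kn}/2 .$$

On this event $\phi$ is $1$-Lipschitz. The point with $z=-s/(2\|s\|)$, $u=-aGz$ and all other coordinates zero is feasible. Its value is
$$-\frac{a\|s\|}{4k}\le-\frac a8\sqrt{\frac nk}.$$
Averaging the pieces shows that $\phi(x)\ge a\langle s,z\rangle/(2k)$ everywhere. So by (8), every $\epsilon$-solution satisfies $\langle s,\hat z\rangle\le-\sqrt{kn}/8$.

The algorithm outputs such a point with probability at least $0.9\cdot\frac23=0.6$. Lemma 5 now gives
$$\frac{0.6\,kn}{64}\le k+8T\ln k .$$
Since $n\ge256$, we conclude that $T\ge kn/(1500\ln k)$. Finally, $\ln k\le2\ln(1/\epsilon)$. □

## D Proof of Corollary 2

Given $x_j$, the objective $f(x,y)+\rho\|x-x_j\|^2$ is convex-concave and $(1+4\rho)$-Lipschitz in each variable. Solve it to gap $\epsilon'=\epsilon^2/(128\rho)$ by Theorem 1, using the cutting-plane learners. This takes $(d_x^2+d_y)\operatorname{polylog}(\rho/\epsilon)$ queries, with arbitrarily small failure probability.

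Let $x_{j+1}$ be the $x$-part of the output. It is an $\epsilon'$-minimizer of the $\rho$-strongly convex function $\Phi+\rho\|\cdot-x_j\|^2$. Therefore
$$\|x_{j+1}-\operatorname{prox}(x_j)\|\le\frac{\epsilon}{8\rho} .$$

If $\|x_{j+1}-x_j\|\le\epsilon/(4\rho)$, return $x_j$. It satisfies $2\rho\|x_j-\operatorname{prox}(x_j)\|\le\frac34\epsilon$. Otherwise,
$$\Phi(x_{j+1})\le\Phi(x_j)+\epsilon'-\frac{\epsilon^2}{16\rho}\le\Phi(x_j)-\frac{\epsilon^2}{32\rho}.$$
So at most $1+32\rho\Delta/\epsilon^2$ subproblems are needed. A union bound over them completes the proof. □
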